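# Learning the Globally Optimal Distributed LQ Regulator at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a finite-horizon output-feedback Linear Quadratic (LQ) controller in a prescribed $d$-dimensional subspace, when each rollout reveals only its total cost. For Quadratically Invariant (QI) subspaces, Furieri, Zheng and Kamgarpour proved that $\tilde O(d^2\varepsilon^{-2}\delta^{-4})$ rollouts give accuracy $\varepsilon$ with probability $1-\delta$. Their prefactor can be exponential in the horizon. We reach relative accuracy $\varepsilon$ with $O(\kappa d(d+\log(1/\delta))/\varepsilon)$ rollouts plus a start-up term, where $\kappa$ bounds the relative second moment of the observed cost. The constant is absolute, and this leading term is minimax optimal in all four parameters. The start-up term is independent of $\varepsilon$, polynomial in $d$, and nearly linear in the *logarithm* of the condition number. The method learns the unknown convexifying change of variables from cost values alone. We also show that whenever QI fails, there are costs for which order $\varepsilon^{-2}$ rollouts are necessary.

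## 1 Introduction

Controllers for large systems often have to be tuned by experiment. Each local controller sees only some of the sensors, and a trial may return nothing more than one overall score. It is then natural to ask how many trials are needed to find the best policy that respects the information structure.

Furieri, Zheng and Kamgarpour (2020), henceforth FZK, gave the first answer for finite-horizon LQ control. They showed that QI makes the non-convex cost $J$ gradient dominated on its sublevel sets, and they analysed a one-point gradient method. For absolute error $\epsilon$ and failure probability $\delta$, their theorem prescribes a number of rollouts of order at least

$$
\Big(\frac{M_\delta}{\mu_\delta}\Big)^3\,\frac{D^2d^2J(K_0)^2}{\epsilon^2\delta^4}\tag{1}
$$

times a logarithm. Here $M_\delta$ and $\mu_\delta$ are the smoothness and gradient dominance constants, $D$ measures the noise, and $K_0$ is the initial policy. Even for a scalar unstable plant, (1) can be exponential in the horizon.

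A QI problem is a convex quadratic in the Youla parameter. FZK use this fact only in their analysis, because the change of variables depends on the unknown plant. We show that a learner can recover the change of variables from scalar costs, while running only policies that satisfy the constraint.

**Our contributions.** First, we learn coordinates in which the cost is close to an isotropic quadratic (Theorem 2). Second, we replace (1) by $\kappa d(d+\log(1/\delta))J^\star/\epsilon$ plus a start-up term, where $J^\star$ is the optimal cost (Theorem 3). We prove that this leading term is optimal (Theorem 4). Third, we determine the rates in $\epsilon$ outside the QI class (Theorem 5). Our feedback is the one-point oracle of FZK, but the algorithm is different, and the noise need not be bounded.

**Related work.** For centralized state feedback, the bounds of Fazel et al. (2018) and Malik et al. (2020) were followed by $\tilde O(1/\epsilon)$ bounds in Ju et al. (2022) and Neshaei Moghaddam et al. (2024). Li and Xie (2026) obtain this rate with polylogarithmic dependence on $1/\delta$. These three methods use state observations or pairs of rollouts with a common initial state, and their constants depend polynomially on the conditioning.

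For distributed control, Ye et al. (2021, 2022) give model-based guarantees under partially nested state feedback. Zheng et al. (2024) study the QI landscape by convex lifting. Fatkhullin et al. (2024) and Barakat et al. (2026) treat general hidden-convex problems without recovering the hidden map. We know of no earlier cost-only bound for QI problems that is minimax optimal or logarithmic in the conditioning.

Several of our ideas have precedents.

- Shamir (2013) established the rate $d^2/\epsilon$ for convex quadratics with additive noise. Theorem 4 follows his hypercube argument.
- Yu et al. (2023) estimate the Hessian of a quadratic before minimizing it.
- Learning a metric by repeated constant-factor corrections resembles the recursive preconditioning of Kamath et al. (2019).
- Backward sweeps in policy search appear in Zhang and Başar (2023).
- High-order gradient estimates go back to Polyak and Tsybakov (1990).

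The new step is to read the *nonlinear* change of variables from the cubic part of the cost, and to correct it together with the metric.

## 2 Background and Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|q\|_W^2=q^\top Wq$. The largest absolute entry of a vector, matrix or tensor is $|\cdot|$. We identify $\mathbb R^j$ with $\operatorname{span}(e_1,\dots,e_j)\subseteq\mathbb R^d$. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, $0<\varepsilon\le1$, and $0<\delta\le1/2$.

### 2.1 The constrained LQ problem with cost feedback

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad x_0=\mu_0+\delta_0,$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $\delta_0,w_t,v_t$ are independent, centred and square integrable. Each $v_t$ has positive definite covariance. A rollout returns
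$$\hat J=\sum_{t=0}^{N}y_t^\top M_ty_t+\sum_{t=0}^{N-1}u_t^\top R_tu_t,\qquad M_t\succeq0,\quad R_t\succ0 .$$
Different rollouts have independent noise.

Stack the signals over time into $u$ and $y$. A block matrix is *causal* if its $(t,s)$ block vanishes for $s>t$, and *strictly causal* if it vanishes for $s\ge t$. Policies have the form $u=Ky$, where $K$ lies in a known $d$-dimensional subspace $\mathcal K$ of causal matrices. Put $J(K)=\mathbb E\hat J$ and $J^\star=\min_{\mathcal K}J$. We call $K\in\mathcal K$ *$\varepsilon$-optimal* if $J(K)\le(1+\varepsilon)J^\star$.

We have $y=Gu+y^0$, where $G$ is strictly causal and $y^0$ is the output under zero input. Its second moment $\Sigma=\mathbb E[y^0y^{0\top}]$ is positive definite. For strictly causal $E$ and causal $X$, define $\phi_E(X)=X(I-EX)^{-1}$. With block-diagonal weights $M$ and $R$,
$$J(K)=\|M^{1/2}(I+GQ)\Sigma^{1/2}\|_F^2+\|R^{1/2}Q\Sigma^{1/2}\|_F^2,\qquad Q=\phi_G(K).\tag{2}$$
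The subspace is QI if $KGK\in\mathcal K$ for all $K\in\mathcal K$ (Rotkowitz and Lall, 2006).

The learner knows $\mathcal K$, a policy $K_0\in\mathcal K$, and two numbers $\kappa\ge1$ and $\Gamma\ge2$ with the following properties.

**Assumption 1.** Under every $K\in\mathcal K$, we have $\mathbb E\hat J^2\le\kappa J(K)^2$.

For Gaussian noise one can take $\kappa=12$. The bounded noise of FZK also satisfies the assumption, with $\kappa$ independent of $N$ (Appendix A).

**Assumption 2.** Put $G_0=(I-GK_0)^{-1}G$ and
$$\mathcal H(X)=\|(R+G^\top MG)^{1/2}(I-K_0G)^{-1}X(I-GK_0)^{-1}\Sigma^{1/2}\|_F^2 .$$
Then $\|G_0\|\le\Gamma$ and $J(K_0)\le\Gamma J^\star$. Moreover, $\Gamma^{-1}\le\mathcal H(X)/J(K_0)\le\Gamma$ for all $X\in\mathcal K$ with $\|X\|_F=1$.

Such a $\Gamma$ exists whenever $J^\star>0$. If $J^\star=0$, then (2) shows that $K=0$ is optimal. Only $\log\Gamma$ will enter our bounds, so a crude value suffices.

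We estimate every mean with the following consequence of Hopkins (2020, Theorem 1.2), which is a polynomial-time version of Lugosi and Mendelson (2019).

**Mean estimation.** *Let a random vector in $\mathbb R^k$ have covariance at most $vI$, and let $0<\eta\le\sqrt v$. From $O(v(k+\log(1/\delta))/\eta^2)$ independent copies, its mean can be estimated within Euclidean distance $\eta$ with probability at least $1-\delta$.*

## 3 Learning the Convexifying Coordinates of a QI Problem

A *product* is a symmetric bilinear map $b:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ whose coefficients $b^k_{il}=e_k^\top b(e_i,e_l)$ vanish unless $k<\min(i,l)$. The matrix $b_z=b(z,\cdot)$ is then nilpotent. Define
$$\psi_b(z)=\sum_{i\ge0}b_z^{\,i}z=z+b(z,z)+b(z,b(z,z))+\cdots .$$
A linear space $\mathcal B$ of products is *admissible* if it has two properties.

- **(A1)** For all $b,b'\in\mathcal B$, we have $\psi_b\circ\psi_{b'}=\psi_{b+b'}$.
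- **(A2)** For all $b\in\mathcal B$ and $\bar z\in\mathbb R^d$, there is $b'\in\mathcal B$ with $\psi_b(\bar z+z)=\psi_b(\bar z)+D\psi_b(\bar z)\psi_{b'}(z)$ for all $z$.

Let $\mathcal F(\mathcal B,\Gamma)$ be the class of nonnegative functions
$$F(z)=c+2g^\top\psi_b(z)+\psi_b(z)^\top H\psi_b(z)$$
with $c\le1$, $b\in\mathcal B$, $|b|\le\Gamma$ and $\Gamma^{-1}I\preceq H\preceq\Gamma I$. A *query* at $z$ returns a fresh random variable with mean $F(z)$ and second moment at most $\kappa F(z)^2$.

**Lemma 1.** *From $\mathcal K$ alone one can compute a linear isometry $\Pi:\mathbb R^d\to(\mathcal K,\|\cdot\|_F)$ and an admissible space $\mathcal B$ with the following property. If $\mathcal K$ is QI, Assumption 2 holds, and $J(K_0)\le s\le3J(K_0)$, then $z\mapsto J(K_0+\Pi z)/s$ belongs to $\mathcal F(\mathcal B,3\Gamma)$.*

The proof is in Appendix A.

For an invertible upper triangular $j\times j$ matrix $U$, the formula $b^U(z,z')=U^{-1}b(Uz,Uz')$ defines a product on $\mathbb R^j$. It satisfies $\psi_b(Uz)=U\psi_{b^U}(z)$. In particular, if $j=d$ and $\mathcal B$ is admissible, then so is $\mathcal B^U=\{b^U:b\in\mathcal B\}$.

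The learner maintains such a matrix $U$ and an estimate $\hat b\in\mathcal B$. It queries the function
$$\bar F(z):=F(\psi_{-\hat b}(Uz))=c+2h^\top\psi_r(z)+\psi_r(z)^\top W\psi_r(z),\qquad z\in\mathbb R^j.\tag{3}$$
The equality follows from (A1), with
$$r=(b-\hat b)^U,\qquad h=U^\top g,\qquad W=U^\top HU,$$
where $g$ and $H$ are restricted to $\mathbb R^j$.

The goal is to reach $W\approx I$ and $r\approx0$. In that regime the cubic part of $\bar F$ is approximately $2z^\top r(z,z)$. A general bilinear map cannot be recovered from this cubic form. A product can, because its output index is the unique smallest index in each monomial. This is how we use causality.

Let $0<\theta\le\gamma\le1/100$ be absolute constants, fixed in Appendices B and C. A **probe at level $\beta'$** has four steps.

1. Estimate $\bar F$ within $\gamma\beta'$ at each point of $\mathcal S_j=\{z\in(\tfrac13\mathbb Z_{\ge0})^j:\|z\|_1\le1\}$.
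2. Interpolate the estimates by a cubic $\tilde c+2\tilde h^\top z+z^\top\tilde Wz+P_3(z)$, with $\tilde W$ symmetric and $P_3$ homogeneous of degree three.
3. Define a product $\tilde r$ as follows. For $k<\min(i,l)$, let $\tilde r^k_{il}$ be the coefficient of $z_kz_iz_l$ in $P_3$, divided by $2$ if $i=l$ and by $4$ otherwise.
4. Replace $\hat b$ by a minimizer of $|(b'-\hat b)^U-\tilde r|$ over $b'\in\mathcal B$ with $|b'|\le\Gamma$. This is a linear program.

**Algorithm 1 (calibration).** The input is $\mathcal B$, $\Gamma$ and $\tau\in(0,\theta]$. We write $U_k$ for column $k$ of $U$.

1. Set $\beta=\theta d^{-3/2}$, $\rho=\beta/(4d\Gamma^2)$ and $\hat b=0$. Let $U$ be empty.
2. For $j=1,\dots,d$, set $U\leftarrow\operatorname{blkdg}(U,\rho)$. Then repeat the following round, stopping after the first round with $\tilde W_{jj}\ge1/4$.
   - Probe at level $\beta$.
   - Set $U_j\leftarrow\lambda\big(U_j-\sum_{k<j}\tilde W_{kj}U_k\big)$, where $\lambda=\max(\tilde W_{jj},1/4)^{-1/2}$.
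3. For $0\le i<i_\tau:=\lceil\log_{10}(\theta/\tau)\rceil$, probe at level $10^{-i}\beta$.
4. Return $(U,\hat b)$.

Each new direction starts very short and is doubled until its effect on the cost is visible. The probes remove the nonlinearity faster than the doublings amplify it.

**Theorem 2.** *Let $\mathcal B$ be admissible, $F\in\mathcal F(\mathcal B,\Gamma)$ and $\Lambda=\log(2d\Gamma)$. Algorithm 1 can be run with*
$$O\big(\kappa d^7\Lambda\log(d\Lambda/\delta)+\kappa d^6\tau^{-2}\log(d/\delta)\big)$$
*queries so that, with probability at least $1-\delta$, its output satisfies*
$$|W-I|\le\gamma/d,\qquad |r|\le\tau d^{-3/2},\tag{4}$$
*and $F\le49$ at every queried point.*

The proof is in Appendix B.

## 4 Learning the Globally Optimal Constrained Policy

After calibration, finite differences of unit radius are almost unbiased. Fix weights $\omega_\ell$ such that $\sum_{\ell=-7}^7\omega_\ell P(\ell/7)=P'(0)$ for every polynomial $P$ of degree at most $14$. A *gradient sample* at $z$ is the vector with entries
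$$\sum_{\ell=-7}^{7}\omega_\ell\cdot\big(\text{query of }\bar F\text{ at }z+\tfrac\ell7e_i\big),\qquad i=1,\dots,d.$$
It uses $15d$ independent rollouts.

The procedure **Descend$(\alpha)$** starts from $z_0=0$. For $0\le k<k_\alpha:=\lceil\log_4(5/\alpha)\rceil$, it estimates the mean of the gradient sample at $z_k$ within $2^{-k-1}$. Calling this estimate $\tilde g_k$, it sets $z_{k+1}=z_k-\tilde g_k/2$. It returns the last iterate $\bar z$.

**Algorithm 2 (learning a distributed controller).**

1. Estimate $J(K_0)$ within $J(K_0)/2$, and let $s$ be twice the estimate. Take $\Pi$ and $\mathcal B$ from Lemma 1. Set $\chi(z)=K_0+\Pi z$, $\Gamma'=3\Gamma$ and $L=\lceil\log(3\Gamma)/\log(2d)\rceil$.
2. For epochs $0,\dots,L$, do the following.
   - Set $\alpha=\varepsilon/3$ in epoch $L$, and $\alpha=1/(8d)$ otherwise.
   - Run Algorithm 1 on $F=(J\circ\chi)/s$ with input $\mathcal B$, $\Gamma'$ and $\tau=\theta(\alpha/d)^{1/14}$. Put $\bar\chi(z)=\chi(\psi_{-\hat b}(Uz))$.
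   - Compute $\bar z=\text{Descend}(\alpha)$. In epoch $L$, return $\bar\chi(\bar z)$.
   - Estimate $\bar F(\bar z)$ within $\alpha$, and let $\sigma$ be the estimate plus $2\alpha$.
   - Set $\chi\leftarrow\bar\chi(\bar z+\cdot)$, $s\leftarrow\sigma s$, $\mathcal B\leftarrow\mathcal B^U$ and $\Gamma'\leftarrow16d$.

A query of $F$ at $z$ is the cost of one rollout of $\chi(z)\in\mathcal K$, divided by $s$.

### 4.1 Sample-complexity bounds

**Theorem 3.** *Let $\mathcal K$ be QI, let Assumptions 1 and 2 hold, and put $\Lambda=\log(2d\Gamma)$. Algorithm 2 can be run with*
$$T=O\left(\frac{\kappa\,d\,\big(d+\log(1/\delta)\big)}{\varepsilon}+\kappa\,d^7\Lambda\log\frac{d\Lambda}{\delta}\right)\tag{5}$$
*rollouts of policies in $\mathcal K$ so that, with probability at least $1-\delta$:*

1. *the returned policy is $\varepsilon$-optimal;*
2. *every policy that is run has expected cost at most $147J(K_0)$.*

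The proof is in Appendix C. To compare (5) with (1), put $\epsilon=\varepsilon J^\star$. For given $d$ and $\kappa$, the horizon, the plant dimensions and the initial cost enter (5) only through $\Lambda$.

As an example, take the scalar plant with $A_t=2$ and $B_t=C_t=M_t=R_t=1$. Let the noise be bounded with unit variance, let $\mu_0=0$ and $K_0=0$, and allow all causal policies. Then $J(K_0)\ge4^N$, while the policy $u_t=-2y_t$ shows that $J^\star=O(N)$. Hence (1) is exponential in $N$. In contrast, $d=O(N^2)$ and one can take $\Lambda=O(N)$, so (5) is polynomial in $N$.

The first term of (5) cannot be improved.

**Theorem 4.** *Let $d\ge1$, $\kappa\ge4$, $\varepsilon\le10^{-4}$ and $\delta\le1/16$. There is a family of QI problems with bounded noise and a common $d$-dimensional subspace $\mathcal K$, satisfying Assumptions 1 and 2 with $K_0=0$ and $\Gamma=2$, for which the following holds. Any learner that observes $T$ rollout costs, and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every member, has*
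$$T=\Omega\big(\kappa d(d+\log(1/\delta))/\varepsilon\big).$$

The proof is in Appendix D. The two theorems match up to an absolute constant once $1/\varepsilon\ge d^6\Lambda\log(2\Lambda)$. We do not claim that the start-up term is optimal.

### 4.2 Beyond quadratic invariance

The theorem of FZK also covers non-QI problems that are gradient dominated. Part (a) below, a routine addition, improves the rate for those problems. Part (b) needs no assumption on the landscape. Part (c) shows that the QI hypothesis of Theorem 3 cannot be replaced by any weaker condition on the pair $(\mathcal K,G)$.

**Theorem 5.** *Let $\mathcal K$ be any causal subspace.*

*(a) Suppose that Assumption 1 holds and that $J$ is gradient dominated on the compact sublevel set $\{K\in\mathcal K:J(K)\le J(K_0)\}$. Then $O(\log(1/\delta)/\varepsilon)$ rollout costs give an $\varepsilon$-optimal policy with probability at least $1-\delta$. As in FZK, the tuning and the hidden constant depend on the instance.*

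*(b) Suppose that training may use policies in a known QI causal subspace $\bar{\mathcal K}\supseteq\mathcal K$ of dimension $\bar d$, for example all causal policies. Let Assumptions 1 and 2 hold for $\bar{\mathcal K}$, with $K_0\in\mathcal K$, and put $\bar\Lambda=\log(2\bar d\Gamma)$. Then $O(\kappa\bar d^{\,8}\varepsilon^{-2}\bar\Lambda\log(\bar d\bar\Lambda/\delta))$ rollout costs give an $\varepsilon$-optimal policy in $\mathcal K$ with probability at least $1-\delta$.*

*(c) Suppose that $\mathcal K$ is not QI for a strictly causal $G$. There is $a>0$ such that, for all small $\varepsilon$ and all $\delta\le1/16$, there are two Gaussian instances with the following properties.*

- *Their data are bounded independently of $\varepsilon$.*
- *In both, $G$ is the map from the inputs to the outputs read by $\mathcal K$. The cost involves additional outputs.*
- *Any learner that is $\varepsilon$-optimal on both with probability at least $1-\delta$ needs $a\log(1/\delta)/\varepsilon^2$ rollouts, even with arbitrary inputs and full trajectories.*

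The proof is in Appendix E. Part (b) bounds rollouts only, since its last step is a non-convex offline minimization.

## 5 Conclusions

Causality allows the convexifying coordinates of a QI problem to be learned from scalar costs. This yields the minimax-optimal leading term for cost-only learning and confines the conditioning to a logarithm in the start-up term. The factor $d^7$ in that term is large, and finding its correct order remains open. So does the extension to infinite horizon.

## Appendix A. Properties of the cost

### A.1 The moment condition

Suppose that each noise vector $\omega$ satisfies $\mathbb E(a^\top\omega)^4\le\kappa_0(\mathbb E(a^\top\omega)^2)^2$ for all $a$, with $\kappa_0\ge3$. Gaussian vectors have $\kappa_0=3$. For bounded vectors with positive definite covariance, one can take $\kappa_0=\max\{3,\sup\|\omega\|^2/\lambda_{\min}(\operatorname{Cov}\omega)\}$.

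Expanding the fourth power shows that sums of independent centred variables inherit this inequality. Adding a constant changes $\kappa_0$ to at most $4\kappa_0$, by the triangle inequality in $L^4$. The cost $\hat J$ is a sum of squares of affine functions of the noise. The triangle inequality in $L^2$ therefore gives Assumption 1 with $\kappa=4\kappa_0$, and with $\kappa=\kappa_0$ if $\mu_0=0$.

### A.2 Proof of Lemma 1

Let $\mathcal E$ be the set of strictly causal $E$ such that $XEX\in\mathcal K$ for all $X\in\mathcal K$. By polarization, this is equivalent to $XEY+YEX\in\mathcal K$ for all $X,Y$ in a basis of $\mathcal K$. Thus $\mathcal E$ is a linear space computable from $\mathcal K$. The QI property says that $G\in\mathcal E$.

*The products.* Let $\mathcal K^{(\ell)}$ consist of the $X\in\mathcal K$ whose $(t,s)$ blocks vanish for $t-s<\ell$. These subspaces are nested. Choose an orthonormal basis $X_1,\dots,X_d$ of $\mathcal K$ such that each $\mathcal K^{(\ell)}$ is spanned by an initial segment. Put $\Pi z=\sum_iz_iX_i$. For $E\in\mathcal E$, define
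$$b_E(z,z')=\tfrac12\Pi^{-1}\big((\Pi z)E(\Pi z')+(\Pi z')E(\Pi z)\big).$$
If $X\in\mathcal K^{(\ell)}$ and $Y\in\mathcal K^{(\ell')}$, then $XEY+YEX\in\mathcal K^{(\ell+\ell'+1)}$. Hence $b_E(e_i,e_l)$ is supported on an initial segment containing neither $i$ nor $l$. So $b_E$ is a product. Also $|b_E|\le\|E\|$. Set $\mathcal B=\{b_E:E\in\mathcal E\}$.

For $X=\Pi z$, induction gives $\Pi(b_E)_z^{\,i}z=X(EX)^i$. Therefore $\Pi\circ\psi_{b_E}=\phi_E\circ\Pi$. In particular, $\phi_E$ maps $\mathcal K$ into itself.

*Property (A1).* We have $I-E\phi_{E'}(X)=(I-(E+E')X)(I-E'X)^{-1}$. This gives $\phi_E\circ\phi_{E'}=\phi_{E+E'}$.

*Property (A2).* Fix $Y\in\mathcal K$. Put $E_Y=(I-EY)^{-1}E$ and $\mathcal D(X)=(I-YE)^{-1}X(I-EY)^{-1}$. Then
$$\phi_E(Y+X)-\phi_E(Y)=(I-YE)^{-1}X(I-EY-EX)^{-1}=\mathcal D(\phi_{E_Y}(X)).\tag{6}$$
Thus $\mathcal D$ is the derivative of $\phi_E$ at $Y$, so it maps $\mathcal K$ into $\mathcal K$. Since it is injective, $\mathcal D^{-1}(\mathcal K)=\mathcal K$. By (6), $\phi_{E_Y}(tX)\in\mathcal K$ for all real $t$ and all $X\in\mathcal K$. The coefficient of $t^2$ is $XE_YX$. Hence $E_Y\in\mathcal E$, and (6) is (A2).

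*The cost.* Substitute (6), with $E=G$ and $Y=K_0$, into (2). This expresses $J(K_0+\Pi z)/s$ as a quadratic function of $q=\psi_{b_{G_0}}(z)$. Its constant term is $J(K_0)/s\le1$, and its quadratic part is $\mathcal H(\Pi q)/s$. Assumption 2 gives the required bounds. ∎

## Appendix B. Proof of Theorem 2

We use one convention here and in Appendix C. Sample sizes are computed from the bound $F\le49$ at the query points. We prove that this bound holds as long as all earlier estimates were accurate. A union bound over the first inaccurate estimate then controls the failure probability. A run that exceeds its budget or meets an undefined step is stopped with an arbitrary output.

By (A1), $\psi_b$ is onto, so the quadratic $c+2h^\top q+q^\top Wq$ in (3) is nonnegative. Hence
$$h^\top W^{-1}h\le1,\qquad \bar F(z)\le(1+\|\psi_r(z)\|_W)^2.\tag{7}$$

We maintain the following invariant before each probe at level $\beta'\le\beta$ in dimension $j$:
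$$|r|\le\beta',\qquad |W_{ik}-I_{ik}|\le\gamma/d\ \ \text{for }(i,k)\ne(j,j),\qquad W_{jj}\le1+\gamma/d.\tag{8}$$

### B.1 One probe

**Lemma 6.** *There is an absolute constant $a_1\ge1$, independent of $\theta\le\gamma\le1/100$, such that under (8) an accurate probe gives*
$$|\tilde c-c|,\ |\tilde h-h|,\ |\tilde r-r|\le a_1\gamma\beta',\qquad|\tilde W-W|\le a_1\sqrt d\,\beta' .$$
*Moreover, (8) implies $\bar F\le49$ on $\mathcal S_j$.*

*Proof.* Row sums give $\|W\|\le1+\gamma$, so $\|h\|\le\sqrt2$ by (7). Let $\|z\|_1\le1$. All entries of $r_z$ and of $r(z,z)$ are at most $\beta'$ in absolute value. Therefore $\|r_z\|\le d\beta'\le\theta$, and
$$\|r(z,z)\|^2\le d\beta'^2\le\theta\beta',\qquad\|\psi_r(z)-z-r(z,z)\|\le2d^{3/2}\beta'^2\le2\theta\beta' .$$
With (7), this gives $\bar F(z)\le49$.

The last coordinate of $r(z,z)$ is zero. Every other coordinate of $(W-I)z$ is at most $\gamma/d$ in absolute value. Hence $|z^\top(W-I)r(z,z)|\le\gamma\beta'$. Substituting these bounds into (3) shows that $\bar F(z)$ is within $O(\gamma\beta')$ of the cubic
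$$P(z)=c+2h^\top z+\big[z^\top Wz+2h^\top r(z,z)\big]+2z^\top r(z,z).$$
So the estimates are within $O(\gamma\beta')$ of $P$ on $\mathcal S_j$.

The set $\mathcal S_j$ is the standard unisolvent set for cubic interpolation on a simplex. Each monomial of a cubic involves at most three variables. Its coefficient is determined by the restriction to those variables, which is an interpolation problem on a copy of $\mathcal S_1$, $\mathcal S_2$ or $\mathcal S_3$. Every coefficient of the interpolant is therefore within $O(\gamma\beta')$ of the corresponding coefficient of $P$, with a constant independent of $j$.

For $k<\min(i,l)$, the coefficient of $z_kz_iz_l$ in $P$ is $2r^k_{il}$ if $i=l$, and $4r^k_{il}$ otherwise. The coefficients of $2h^\top r(z,z)$ are $O(\sqrt d\beta')$. The claims follow. ∎

Fix $\gamma=\min\{1/100,1/(20a_1)\}$ and require $\theta\le\gamma/(8a_1)$. Then
$$|\tilde r-r|\le\beta'/20,\qquad|\tilde W-W|\le\gamma/(8d).$$
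The true $b$ is feasible in the linear program, with objective value at most $\beta'/20$. By the triangle inequality, after the update of $\hat b$ we have
$$|r|\le\beta'/10.\tag{9}$$
This update does not change $W$.

### B.2 The invariant

*Start of stage $j$.* Let $U'$ and $W'$ be the matrices left by the previous stage. They are empty if $j=1$. By induction, $|W'-I|\le\gamma/d$. The bounds on $H$ then give $\|U'\|,\|U'^{-1}\|\le\sqrt{2\Gamma}$.

The new entries of $W$ satisfy $W_{jj}\le\rho^2\Gamma\le1$ and
$$|W_{kj}|\le\sqrt{W_{kk}W_{jj}}\le\rho\sqrt{2\Gamma}\le\gamma/d,\qquad k<j.$$
The new coefficients of $r$ are those of the vectors $U'^{-1}(b-\hat b)(U_i,\rho e_j)$ for $i\le j$. Since $|b-\hat b|\le2\Gamma$, these vectors have norm at most
$$\sqrt{2\Gamma}\cdot2\Gamma d\rho\cdot\sqrt{2\Gamma}=\beta .$$
Thus (8) holds at level $\beta$.

*One round.* Let $w$ and $\tilde w$ consist of the first $j-1$ entries of the last columns of $W$ and $\tilde W$. Then $|\tilde w|\le2\gamma/d$. The column update is $U\leftarrow UV$, where $V$ is the identity with its last column replaced by $\lambda(e_j-\tilde w)$, and $\lambda\le2$.

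Every column of $V$ has $\ell_1$-norm at most $3$. Also, $V^{-1}$ is the identity on $\mathbb R^{j-1}$, which contains the range of $r$. So $|r|$ grows by a factor of at most $9$, and by (9) it stays below $\beta$.

The new off-diagonal column of $W$ is $\lambda(w-\tilde w-(W'-I)\tilde w)$. Its entries are bounded by
$$2(\gamma/8+2\gamma^2)/d\le\gamma/d .$$
The new diagonal entry is $\lambda^2(W_{jj}-2w^\top\tilde w+\tilde w^\top W'\tilde w)$. It differs from $\lambda^2\tilde W_{jj}$ by at most
$$4(\gamma/8+4\gamma^2+8\gamma^2)/d\le\gamma/d .$$
We always have $\lambda^2\tilde W_{jj}\le1$, with equality in the last round of the stage. Hence (8) is preserved, and the stage ends with $|W-I|\le\gamma/d$.

*Length of a stage.* Every round except the last doubles $U_{jj}$. On the other hand, $U_{jj}^2/\Gamma\le W_{jj}\le2$. A stage therefore has at most $1+\log_2(\sqrt{2\Gamma}/\rho)=O(\Lambda)$ rounds.

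*Step 3.* Here $W$ is fixed, and (9) gives (8) at each successive level. This proves (4).

### B.3 Number of queries

A probe at level $\beta'$ makes $O(d^3)$ estimates. At failure probability $\delta'$, each costs $O(\kappa\beta'^{-2}\log(1/\delta'))$ queries.

Step 2 makes $O(d^4\Lambda)$ estimates. Dividing failure probability $\delta/2$ equally among them gives the first term of the bound. In Step 3, assign failure probability $2^{i-i_\tau}\delta/2$ to probe $i$. The cost is
$$\sum_{i<i_\tau}O\big(\kappa d^6\,100^i(\log(d/\delta)+i_\tau-i)\big)=O\big(\kappa d^6\tau^{-2}\log(d/\delta)\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1 Descent and restart

**Lemma 7.** *Let $\theta$ be a sufficiently small absolute constant. Let $0<\alpha\le1$, and suppose that (4) holds with $\tau\le\theta(\alpha/d)^{1/14}$. With $O(\kappa d(d+\log(1/\delta))/\alpha)$ queries, Descend$(\alpha)$ achieves the following with probability at least $1-\delta$.*

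1. *We have $\bar F(\bar z)\le\min\bar F+\alpha$, and $\bar F\le49$ at every queried point.*
2. *If $\max\{\bar F(\bar z),1/(8d)\}\le\sigma\le3/2$, then $\bar F(\bar z+\cdot)/\sigma\in\mathcal F(\mathcal B^U,16d)$.*

*Proof.* By (4), $\|W-I\|\le\gamma$ and $\|r(z,z')\|\le\tau\|z\|\|z'\|$. So $r_z^{\,i}z$ is an $(i+1)$-linear map of norm at most $\tau^i$, evaluated on the diagonal. Summing over $i$ gives two facts on the ball $\|z\|\le5$.

- The maps $\psi_{\pm r}(z)-z$ and their first two derivatives are $O(\tau)$.
- The tail $\sum_{i\ge7}r_z^{\,i}z$ and its first derivative are $O(\tau^7)$.

For small $\theta$, the first fact, (3) and (7) imply on this ball that
$$\bar F\le49,\qquad\|\tfrac12\nabla^2\bar F-I\|\le\tfrac14,\qquad\tfrac12I\preceq D\psi_r^\top W\,D\psi_r\preceq2I.\tag{10}$$
The global minimizer is $z^\star=\psi_{-r}(-W^{-1}h)$. By (7), it satisfies $\|z^\star\|\le2$.

By the second fact, there is a polynomial of degree at most $14$ whose values and gradient are within $O(\tau^7)$ of those of $\bar F$ on the ball. The difference rule is exact for this polynomial. For $\|z\|\le4$ and small $\theta$, the bias of a gradient sample therefore has norm
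$$O(\sqrt d\,\tau^7)=O(\theta^7\sqrt\alpha)\le\sqrt{\alpha/20}\le2^{-k_\alpha}.$$
The coordinates of the sample are independent, so its covariance is at most $O(\kappa)I$.

We claim that $\|z_k-z^\star\|\le2^{1-k}$. This holds for $k=0$. If it holds for some $k<k_\alpha$, then $\|z_k\|\le4$, so all queries at step $k$ lie in the ball. An accurate estimate satisfies $\|\tilde g_k-\nabla\bar F(z_k)\|\le2^{-k}$. By (10),
$$\|z_{k+1}-z^\star\|\le\tfrac14\,2^{1-k}+\tfrac12\,2^{-k}=2^{-k}.$$
This proves the claim. Using (10) again, $\bar F(\bar z)-\min\bar F\le5\cdot4^{-k_\alpha}\le\alpha$.

Assign failure probability $2^{k-k_\alpha}\delta$ to step $k$. The number of queries is
$$\sum_{k<k_\alpha}O\big(\kappa d\,4^k(d+\log(1/\delta)+k_\alpha-k)\big)=O\big(\kappa d(d+\log(1/\delta))/\alpha\big).$$

For statement 2, property (A2) gives $r'\in\mathcal B^U$ with $\psi_r(\bar z+z)=\psi_r(\bar z)+D\psi_r(\bar z)\psi_{r'}(z)$. Differentiating twice at $z=0$ gives $D^2\psi_r(\bar z)=2D\psi_r(\bar z)r'$. Hence $|r'|=O(\theta)\le1$.

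Thus $\bar F(\bar z+z)/\sigma$ is a nonnegative quadratic function of $\psi_{r'}(z)$, with constant term at most $1$. By (10), the matrix of its quadratic part lies between $I/3$ and $16dI$. ∎

### C.2 The epochs

Step 1 of Algorithm 2 needs $O(\kappa\log(1/\delta))$ rollouts at failure probability $\delta/3$. It gives $J(K_0)\le s\le3J(K_0)$.

Let $s_k$ be the value of $s$ in epoch $k$. We show by induction that each epoch starts with $F\in\mathcal F(\mathcal B,\Gamma')$. For epoch $0$ this is Lemma 1.

The map $\bar\chi$ is a bijection onto $\mathcal K$, so $\min\bar F=J^\star/s_k\le1$. In an epoch $k<L$, Theorem 2 and Lemma 7 give
$$\bar F(\bar z)+\frac1{8d}\le\sigma\le\frac{J^\star}{s_k}+\frac1{2d}\le\frac32 .$$
Statement 2 of Lemma 7 continues the induction. We also obtain
$$\frac{s_k}{8d}\le s_{k+1}\le J^\star+\frac{s_k}{2d}.\tag{11}$$

It follows that $s_k\le3J(K_0)$ for all $k$. Every queried policy therefore has cost at most $49s_k\le147J(K_0)$.

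It also follows that $s_L\le2J^\star+(2d)^{-L}\cdot3\Gamma J^\star\le3J^\star$. The returned policy has gap at most $s_L\varepsilon/3\le\varepsilon J^\star$.

It remains to count rollouts. Divide failure probability $\delta/3$ equally among the first $L$ epochs, and give $\delta/3$ to the last. In any epoch, the weighted AM–GM inequality gives
$$d^6\tau^{-2}=O\big((d^7)^{6/7}(d/\alpha)^{1/7}\big)=O(d^7+d/\alpha).$$
Theorem 2 and Lemma 7 now give the following costs.

- Epoch $0$ costs $O(\kappa d^7\Lambda\log(d\Lambda/\delta))$.
- Each later epoch has $\Gamma'=16d$ and costs $O(\kappa d^7\log(2d)\log(d\Lambda/\delta))$.
- Epoch $L$ costs an additional $O(\kappa d(d+\log(1/\delta))/\varepsilon)$.

Since $L=O(\Lambda/\log(2d))$, the total is (5). ∎

## Appendix D. Proof of Theorem 4

We use the chain rule for Kullback–Leibler divergence and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the Bretagnolle–Huber inequality: if a test between two laws has both error probabilities at most $\delta$, then $\mathrm{KL}\ge\log(1/(4\delta))$. See Tsybakov (2009, Chapter 2). We first treat unbounded noise and $\delta\le1/8$.

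*The instances.* Take $N=1$, scalar states and outputs, and $m=d$. Set
$$A_0=C_0=C_1=M_1=1,\qquad M_0=\mu_0=0,\qquad R_0=I,\qquad B_0=\nu^\top,$$
where $\nu\in\mathbb R^d$ is unknown and $\|\nu\|\le1/4$. The policies are all $u_0=ky_0$ with $k\in\mathbb R^d$, and they form a QI subspace.

Put $\pi=4/\kappa$. Independently, let each of $x_0,w_0,v_0,v_1$ be $\mathcal N(0,1/\pi)$ with probability $\pi$ and zero otherwise. Each has variance $1$ and fourth moment $3\kappa/4$, so Assumption 1 holds by Appendix A.1. Direct computation gives
$$J(k)=3+2\nu^\top k+2(\nu^\top k)^2+2\|k\|^2,\qquad k^\star=-\frac{\nu}{2(1+\|\nu\|^2)} .$$
We have $2\le J^\star\le3$, and Assumption 2 holds with $\Gamma=2$. Since $J(k)-J^\star\ge2\|k-k^\star\|^2$, every $\varepsilon$-optimal $k$ satisfies
$$\|k-k^\star\|^2\le3\varepsilon/2.\tag{12}$$

*Information in one rollout.* Reveal which noise variables are nonzero. If $k=0$ or $x_0=v_0=0$, the cost does not depend on $\nu$. The remaining case has probability at most $2\pi$.

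In that case, Gaussian regression gives $y_0=\sigma_0\xi_0$ and $y_1=\sigma_0((a+\nu^\top k)\xi_0+\sigma_1\xi_1)$. Here $\xi=(\xi_0,\xi_1)$ is standard Gaussian, and $a$, $\sigma_0>0$ and $\sigma_1\ge0$ do not depend on $\nu$. Hence
$$\hat J=\sigma_0^2\|S\xi\|^2,\qquad S=\begin{pmatrix}a+\nu^\top k&\sigma_1\\ \|k\|&0\end{pmatrix}.$$
So $\hat J/\sigma_0^2$ is distributed as the squared norm of two independent centred Gaussians, whose variances are the squared singular values of $S$.

The larger singular value is at least $\|k\|$ and is $1$-Lipschitz in $\nu^\top k$. The product of the two singular values is $\sigma_1\|k\|$, which does not depend on $\nu$. Replacing $\nu$ by $\nu'$ therefore changes the logarithm of each nonzero variance by at most $2|(\nu-\nu')^\top k|/\|k\|\le1$.

Two centred Gaussians whose log-variances differ by $t\in[-1,1]$ have divergence $(e^t-1-t)/2\le t^2/2$. By data processing, one rollout contributes divergence at most
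$$8\pi\,\big((\nu-\nu')^\top k\big)^2/\|k\|^2.\tag{13}$$
Such ratios are read as zero when $k=0$.

*The term $d^2$.* Let $\nu$ be uniform on $\{\pm\eta\}^d$, with $\eta^2=192\varepsilon/d$. By (13), the divergences from any vertex to its $d$ neighbours sum to at most $32\pi\eta^2T$. The average total variation distance between neighbours is therefore at most $\sqrt{16\pi\eta^2T/d}$.

If this were at most $1/4$, every estimator of the signs of $\nu$ would make at least $3d/8$ errors in expectation. However, $|k^\star_i|\ge\eta/4$. By (12), an $\varepsilon$-optimal output gets at most $24\varepsilon/\eta^2=d/8$ signs wrong. The learner thus makes at most $d/8+\delta d\le d/4$ errors in expectation. This contradiction gives $T=\Omega(d^2/(\pi\varepsilon))$.

*The term $d\log(1/\delta)$.* Under $\nu=0$, choose a coordinate $i$ for which the expected sum of $k_i^2/\|k\|^2$ over all rollouts is at most $T/d$. Compare $\nu=0$ with $\nu'=\sqrt{192\varepsilon}\,e_i$. The two optimal gains are at least $\sqrt{12\varepsilon}$ apart. By (12), no policy is $\varepsilon$-optimal for both. Hence
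$$8\pi\cdot192\varepsilon\,T/d\ge\log(1/(4\delta))\ge\tfrac13\log(1/\delta).$$
The two bounds together give the stated order.

*Bounded noise.* It suffices to consider $T$ below the claimed bound. Condition the Gaussian component on a symmetric interval. Choose the interval so large that Assumption 1 still holds and the noise of $T$ rollouts changes by at most $\delta$ in total variation. All four variances change by the same factor, so $J$ is only rescaled. A learner with failure probability $\delta\le1/16$ on the bounded family would have failure probability at most $2\delta\le1/8$ on the original one. The lower bound therefore carries over. ∎

## Appendix E. Proof of Theorem 5

**(a)** Let $\Pi$ be any linear isometry onto $\mathcal K$, and put $f(z)=J(K_0+\Pi z)$. By (2), $f$ is a polynomial of degree at most $2N$. A difference rule with $2N+1$ nodes therefore gives unbiased gradient samples. Their covariance is bounded on the compact set $\mathcal G=\{f\le f(0)\}$.

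Let $\mu(f-J^\star)\le\|\nabla f\|^2$ on $\mathcal G$, and put $\Delta_0=f(0)-J^\star$. By smoothness and compactness, there is $\eta\in(0,1/\mu]$ such that
$$f\big(z-\eta(\nabla f(z)+\xi)\big)\le f(z)-\tfrac\eta2\|\nabla f(z)\|^2+\tfrac\eta2\|\xi\|^2$$
for all $z\in\mathcal G$ and $\|\xi\|^2\le\mu\Delta_0/2$.

Put $\Delta_k=(1-\eta\mu/4)^k\Delta_0$. Run gradient descent from $0$ with step $\eta$, estimating the $k$th gradient within $\sqrt{\mu\Delta_k/2}$. Induction gives $f(z_k)-J^\star\le\Delta_k$, so the iterates stay in $\mathcal G$. Stop at the first $\bar k$ with $\Delta_{\bar k}\le\varepsilon J^\star$, and give step $k$ failure probability $2^{k-\bar k}\delta$. The total cost is
$$\sum_{k<\bar k}O\big((\log(1/\delta)+\bar k-k)/\Delta_k\big)=O(\log(1/\delta)/\varepsilon),$$
with instance-dependent constants.

**(b)** Run Algorithm 2 on $\bar{\mathcal K}$. In every epoch use $\alpha=1/(8\bar d)$ and $\tau=a_2\varepsilon/\bar d$, where $a_2\le\theta/2$ is a small absolute constant. This $\tau$ satisfies the hypothesis of Lemma 7, so the induction of Appendix C.2 applies.

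After each calibration, perform steps 1 and 2 of one more probe, at level $\tau\bar d^{-3/2}$. Let $P_k(z)=\tilde c+2\tilde h^\top z+z^\top\tilde Wz$ be the quadratic obtained in epoch $k$. Lemma 6 and the estimate $\psi_r(z)=z+O(\tau)$ give $|\bar F-P_k|\le a_3\tau$ on $\|z\|\le5$, with an absolute constant $a_3$.

This ball contains $\{\bar F\le1\}$. Indeed, $\bar F(z)\le1$ and (7) imply $\|\psi_r(z)\|_W\le2$, and $z=\psi_{-r}(\psi_r(z))$.

Write $\bar\chi_k$ for the map $\bar\chi$ of epoch $k$. Among all pairs $(k,z)$ with $\|z\|\le5$ and $\bar\chi_k(z)\in\mathcal K$, minimize the score $s_k(P_k(z)+a_3\tau)$, and return $\bar\chi_k(z)$. Every score is an upper bound on the cost of its policy.

Let $J^\star$ be the optimum over $\mathcal K$. Consider the last epoch with $s_k\ge J^\star$. It exists because $s_0\ge J(K_0)$. By the first inequality of (11) and the bound $s_L\le3\min_{\bar{\mathcal K}}J$, this epoch has $s_k\le8\bar dJ^\star$. An optimal policy of $\mathcal K$ is a candidate in this epoch, with score at most
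$$J^\star+2a_3\tau s_k\le(1+16a_2a_3\varepsilon)J^\star .$$
Taking $a_2\le1/(16a_3)$ gives $\varepsilon$-optimality. Summing the costs in Theorem 2 and Lemma 7, and those of the extra probes, over the $L+1=O(\bar\Lambda)$ epochs gives the rollout bound.

**(c)** The map $\phi_G$ is a homeomorphism of the causal matrices, with inverse $\phi_{-G}$. Hence $\mathcal Q=\phi_G(\mathcal K)$ is closed.

It is not convex, as shown by Lessard and Lall (2011). We include a short argument. If $\mathcal Q$ were convex, then $\phi_{-G}(tQ)\in\mathcal K$ for all $Q\in\mathcal Q$ and $t\in[0,1]$. Differentiating at $t=0$ would give $\mathcal Q\subseteq\mathcal K$. The coefficient of $t^2$ in $\phi_G(tK)$ would then give QI.

By the Bunt–Motzkin theorem, every closed non-convex subset of a Euclidean space has two distinct nearest points to some point of the space. Let $Q_1\ne Q_2$ be nearest points in $\mathcal Q$ to a matrix $Q_0$, in Frobenius norm. Put $\ell=\|Q_1-Q_2\|_F$.

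For a matrix $\Theta$, build a plant as follows.

- The state holds a constant vector $\xi\sim\mathcal N(0,I_{p(N+1)})$ and the past inputs. There is no process noise.
- The outputs read by $\mathcal K$ are $y=Gu+\xi+v$.
- An additional output equals $u-\Theta\xi+v'$ at time $N$, and is pure noise at earlier times.
- All measurement noises are standard Gaussian.
- The cost is $\|u-\Theta\xi+v'\|^2+\|u\|^2$.

With $Q=\phi_G(K)$ we have $u=Q(\xi+v)$, and therefore
$$J(K)=4\|Q-\Theta/4\|_F^2+\tfrac34\|\Theta\|_F^2+mN .$$

For $t\in(0,1]$ and $i=1,2$, take $\Theta_i=4((1-t)Q_0+tQ_i)$. Then
$$\|Q-\Theta_i/4\|_F^2=(1-t)\|Q-Q_0\|_F^2+t\|Q-Q_i\|_F^2-t(1-t)\|Q_i-Q_0\|_F^2 .$$
In instance $i$, the point $Q_i$ is thus optimal, and every $Q\in\mathcal Q$ has gap at least $4t\|Q-Q_i\|_F^2$. Each policy therefore has gap at least $t\ell^2$ in one of the two instances.

Let $\bar J$ bound both optimal costs for all $t\in(0,1]$. For small $\varepsilon$, take $t=2\varepsilon\bar J/\ell^2$. Then no policy is $\varepsilon$-optimal in both instances.

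Finally, in each rollout reveal $\xi$, all measurement noises other than $v'$, and $v'-\Theta_i\xi$. These variables determine the trajectory under any inputs, in the same way in both instances. The divergence between their two laws is $\frac12\|\Theta_1-\Theta_2\|_F^2=8t^2\ell^2$. The Bretagnolle–Huber inequality gives
$$T\ge\frac{\ell^2\log(1/(4\delta))}{32\,\bar J^2\varepsilon^2}.$$
Since $\log(1/(4\delta))\ge\frac12\log(1/\delta)$ for $\delta\le1/16$, the claim follows. ∎
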